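\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{{\mathbf E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{Contracting Experts With Unknown Costs and Limited Funds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal wants to hire one of several experts to forecast an event, and does not know which tests they can run or what the tests cost. Braverman and Oshri showed that auctioning a scoring rule gives him the utility of having the second-best expert in-house, provided that the winner can cover her losses. We ask how much an expert must be able to lose for any mechanism to give a guarantee of this kind.

We consider risk-neutral experts and randomized, dominant strategy truthful mechanisms that hire at most one of them. The utility of having the $(m+1)$-st best expert in-house can be guaranteed if and only if the common limit on losses is at least $(W+D)/m$. Here $W$ is the value of perfect information and $D$ is the damage done by perfect misinformation. The threshold is attained by selling lottery tickets for the contract, and it extends to unequal limits. Below the threshold we determine the best guaranteed fraction within a factor of $2$ for binary events, and within a factor of $O(\log n)$ for events with $n$ outcomes when the number of experts is unbounded.
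\end{abstract}

\section{Introduction}

A principal who pays for a forecast usually cannot see the research behind it. He can reward accuracy, but a contract that offers only rewards also attracts experts who intend to guess. To keep them away he must make a bad forecast expensive, and this works only if the expert has money to lose.

We study how much money is needed when several experts compete for the job and their research costs are unknown. It turns out that competition can replace capital at an exact rate. If the principal settles for the $(m+1)$-st best expert as his benchmark in place of the second best, the amount that each expert must be able to lose falls by a factor of $m$, and by no more.

\subsection{Connections to Prior Work}

Our model is that of Braverman and Oshri \cite{BO}. They turn the principal's utility for information into a proper scoring rule \cite{GR} and sell it in a second-price auction. They also introduce a \emph{maximum risk}, the most that an expert can pay, and describe which reports and tests remain affordable under their contract. They give no guarantee for the principal in that case, and do not consider what other mechanisms could achieve. Their uniqueness theorem does not settle the matter. It concerns contracts whose expected payment follows the principal's preference curve, while a general mechanism may randomize and may tailor the contract to the tests that an expert claims to have.

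Later work on buying information under limited liability mostly concerns the design of a single contract. Papireddygari and Waggoner \cite{PW} find the cheapest nonnegative scoring rule that induces a known test of known cost; inequality \eqref{eq:base} below is a case of their bound. Whitmeyer and Zhang \cite{WZ} study an expert who learns flexibly at a known cost. Carroll \cite{Carroll} finds the maximin contract when only some of the expert's tests are known, and Oesterheld and Conitzer \cite{OC} study minimum-regret contracts when costs are unknown. Babaioff et al.\ \cite{BBLR} ask which informed experts can be separated from uninformed ones. To our knowledge, no earlier work determines the liability needed for a guarantee that comes from competition among experts.

The idea of spreading payments over poor bidders is not ours. Laffont and Robert \cite{LR} and Che and Gale \cite{CG} show that charging losers helps when budgets bind. Closest in spirit, Lewis and Sappington \cite{LS} study the random assignment of a project among wealth-constrained operators with hidden effort, in a Bayesian model where private information is a single ability parameter. Here there is no distribution over types, and a type is an arbitrary list of tests and costs. Our contribution is to identify the exact amount that must be at stake, and to prove that no mechanism can manage with less.

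We use several standard tools. Our main auction is a clock auction in the sense of \cite{MS}, and for private limits we use the clinching auction of \cite{DLN,BCMX}. One impossibility proof averages over the equal-revenue distribution, as in \cite{GHKS}. The appendix adapts the geometric families of linear contracts and of actions used in \cite{DRT}.

\subsection{Results}

The event has $n$ outcomes and a common prior $\rho_0$. The principal has a convex utility $P(\rho)$ for holding the posterior $\rho$. There are $k$ risk-neutral experts, of whom at most one is hired. Expert $i$ would give the principal utility $U_i$ if she worked in-house, and $U_{(1)}\ge\dots\ge U_{(k)}$ are these utilities in order. She can pay at most $\phi_i$, which is public for now. A mechanism is \emph{admissible} if it is dominant strategy truthful, gives every expert nonnegative expected utility, and respects these limits. It may be randomized. Section \ref{sec:def} gives the definitions.

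Two numbers describe the principal's problem. The first, $W$, is what he gains from learning the outcome. The second, $D$, is what he loses by trusting an adviser who knows the outcome and gives the most harmful forecast (Section \ref{sec:curves}).

\begin{theorem}\label{thm:main}
Let $A$ be a nonempty set of experts and let $0<B\le W$. There is an admissible mechanism whose expected utility for the principal is at least $\min\{B,\min_{i\in A}U_i\}$, for all tests and costs of the experts, if and only if
\begin{equation}\label{eq:cover}
\sum_{i\in A}\phi_i-\max_{i\in A}\phi_i\ \ge\ D+B .
\end{equation}
One mechanism does this for all pairs $(A,B)$ satisfying \eqref{eq:cover} at once. In particular, if all limits equal $\phi$ and $1\le m<k$, then $U_{(m+1)}$ can be guaranteed if and only if
$$\phi\ \ge\ \frac{W+D}{m}.$$
\end{theorem}

For the quadratic score, $W+D=2$ under every prior. The second-best expert then requires a limit of $2$, and the eleventh best a limit of $0.2$.

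Now fix $m\ge1$ and a common limit $\phi>0$. Let $\gamma_k$ be the supremum of the numbers $\gamma$ such that some admissible mechanism for $k$ experts guarantees $\gamma U_{(m+1)}$.

\begin{theorem}\label{thm:fraction}
For every $k>m$,
$$\min\Big\{1,\frac{m\phi}{W+D}\Big\}\ \le\ \gamma_k\ \le\ \min\Big\{1,\frac{m\phi}{D}\Big\}.$$
\end{theorem}

These bounds are within a factor of $2$ when $W\le D$, which holds for every binary event and for the quadratic score. For the logarithmic score $D=\infty$, so no finite limit gives a positive fraction of any $U_{(m+1)}$.

With many outcomes $W$ can be much larger than $D$. A square root then appears in the guarantee $\gamma_\infty=\inf_{k>m}\gamma_k$ for arbitrarily many experts.

\begin{theorem}\label{thm:many}
Suppose that $D<\infty$, and let $L=\log_2(2+W/D)$, which is at most $\log_2(n+1)$. Then
$$\frac1{12}\min\Big\{1,\frac{m\phi}{DL},\sqrt{\frac{m\phi}{W}}\Big\}\ \le\ \gamma_\infty\ \le\
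\min\Big\{1,\frac{m\phi}{D},6\sqrt{\frac{m\phi}{W}}\Big\}.$$
For a principal who must guess one of $n$ equally likely outcomes, the lower bound is tight up to a universal constant for all $n$, $m$ and $\phi$.
\end{theorem}

In Section \ref{sec:discussion} we show that deterministic mechanisms guarantee no positive fraction when $\phi<D$. We also extend Theorem \ref{thm:main} to private limits that cannot be overstated.

\section{Problem Definition}\label{sec:def}

The outcomes are $\omega=1,\dots,n$, and $\delta_\omega$ is the belief that is certain of $\omega$. The prior $\rho_0$ has full support. The function $P$ is continuous and convex on the simplex, with $P(\rho_0)=0$. A \emph{test} is a finitely supported distribution $\mu$ over posteriors with mean $\rho_0$. Its value is $V(\mu)=\E_{\rho\sim\mu}P(\rho)$. The \emph{technology} of expert $i$ is a finite set $M_i$ of tests with costs $C_i(\mu)\ge0$. It contains the null test, which leaves the belief at $\rho_0$, at cost $0$. For $\alpha\in[0,1]$ let
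$$U_i(\alpha)=\max_{\mu\in M_i}\,[\alpha V(\mu)-C_i(\mu)],\qquad U_i=U_i(1).$$

A \emph{contract} is a proper scoring rule. It assigns to each forecast $\rho$ a vector $s(\rho)\in\mathbb R^n$ of payments, one for each outcome, such that
$$F(\rho):=\ip{s(\rho)}{\rho}\ge\ip{s(\rho')}{\rho}\quad\text{for all }\rho,\rho'.$$

In a \emph{mechanism}, the experts report their technologies and the principal makes a random \emph{draw} that depends on the reports. The draw names at most one hired expert, her contract, and a recommended test from her reported technology. Any fee that she pays is counted as part of the contract. The draw also specifies a payment, possibly negative, to each other expert. The hired expert sees the draw, privately runs one test, and gives a forecast $\rho$. An expert's utility is her payment less her research cost. The principal's utility is $P(\rho)$ less all payments, with $\rho=\rho_0$ if nobody is hired. We assume that mechanisms are measurable and that expected payments are finite.

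\begin{mydef}
A mechanism is admissible if it has the following three properties, whatever the other experts report.
\begin{enumerate}
\item Truthfulness: an expert maximizes her expected utility by reporting her technology, running the recommended test, and forecasting her posterior.
\item Participation: this expected utility is nonnegative.
\item Maximum risk: every payment to expert $i$ is at least $-\phi_i$, where $0\le\phi_i<\infty$.
\end{enumerate}
\end{mydef}

As in \cite{BO}, the limit applies to transfers and not to research costs. The principal's own funds are unlimited.

Suppose that the experts behave truthfully at a profile $\theta$ of technologies. We write $\Pi(\theta)$ and $w_i(\theta)$ for the expected utilities of the principal and of expert $i$, and $x_i(\theta)$ for the probability that $i$ is hired and runs a non-null test. A mechanism \emph{guarantees} a quantity if $\Pi$ is at least that quantity at every profile. Payments cancel when utilities are added, so
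\begin{equation}\label{eq:account}
\Pi+\sum_i w_i\ \le\ \sum_i x_iU_i\ \le\ \max_i U_i .
\end{equation}

\section{Information and Misinformation}\label{sec:curves}

Call a belief \emph{regular} if it lies in the interior of the simplex and $P$ is differentiable there. Regular beliefs are dense because $P$ is convex. For a regular $\rho$, let $S_\omega(\rho)$ be the height at $\delta_\omega$ of the hyperplane tangent to $P$ at $\rho$. This is the payment made by the contract of \cite{BO} before the auction price is subtracted. We can also read it as the principal's payoff when he acts on the forecast $\rho$ and $\omega$ occurs.

\begin{mydef}
Let $\ell_\omega=\inf S_\omega(\rho)$, taken over regular $\rho$. The value of perfect information and the damage of perfect misinformation are
$$W=\sum_\omega\rho_0(\omega)P(\delta_\omega),\qquad D=-\sum_\omega\rho_0(\omega)\,\ell_\omega .$$
\end{mydef}

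We allow $D=\infty$. Convexity gives $0\le V(\mu)\le W$ for every test, and we assume that $W>0$. Here are three examples.
\begin{itemize}
\item The quadratic score has $P(\rho)=\|\rho\|^2-\|\rho_0\|^2$ and $S_\omega(\rho)=2\rho(\omega)-\|\rho\|^2-\|\rho_0\|^2$. Thus $W=1-\|\rho_0\|^2$ and $D=1+\|\rho_0\|^2$.
\item The logarithmic score has $S_\omega(\rho)=\log(\rho(\omega)/\rho_0(\omega))$, so $D=\infty$.
\item The guessing problem has a uniform prior and $P(\rho)=\max_\omega\rho(\omega)-1/n$. Thus $W=1-1/n$ and $D=1/n$.
\end{itemize}

\section{Contract Description}\label{sec:contract}

We first remove all losses from the contract, and then charge for this in advance.

\begin{lemma}\label{lem:T}
If $D<\infty$, there is a contract $T$ with nonnegative payments under which every test $\mu$ earns $V(\mu)+D$ in expectation. Moreover $W\le(n-1)D$, and in particular $D>0$.
\end{lemma}

\begin{proof}
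Since $\ell_\omega\le S_\omega(\rho)\le P(\delta_\omega)$, the vectors $S(\rho)$ have a compact closure $K$. Every $s\in K$ satisfies $\ip{s}{\rho}\le P(\rho)$ for all $\rho$. Every $\rho$ is a limit of regular beliefs, so some $s(\rho)\in K$ attains equality at $\rho$. Let $T(\rho)=s(\rho)-\ell$. This rule is proper and nonnegative. Its expected payment at $\rho$ is $P(\rho)-\ip{\ell}{\rho}$, which averages to $V(\mu)+D$.

Nonnegativity and properness give $\rho_0(\omega)T_\omega(\delta_\omega)\le\ip{T(\delta_\omega)}{\rho_0}\le D$. Summing over $\omega$ gives $W+D\le nD$.
\end{proof}

A \emph{ticket} $(q,\alpha,\beta)$ costs $q(\alpha D+\beta)$. With probability $q$ its holder is hired under the contract $\alpha T$, and is recommended a test $\mu$ that attains $U_i(\alpha)$. Tickets whose probabilities sum to at most $1$ can be honored in a single draw, by assigning them disjoint events. Lemma \ref{lem:T} gives the following at once.

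\begin{lemma}\label{lem:ticket}
A ticket $(q,\alpha,\beta)$ is worth $q(U_i(\alpha)-\beta)$ to expert $i$, net of its price. It is worth $q(\beta+(1-\alpha)V(\mu))$ to the principal. These values add over tickets, and an expert never pays more than the total price of her tickets.
\end{lemma}

\section{Mechanism}\label{sec:mechanism}

Assume $D<\infty$, since otherwise \eqref{eq:cover} never holds. For a nonempty set $R$ of experts let
$$\kappa(R)=\sum_{i\in R}\phi_i-\max_{i\in R}\phi_i-D .$$
This is the highest price at which $R$ could still afford all the tickets after losing any one member. It does not decrease when $R$ grows. The mechanism uses only one number from each report, the bid $b_i=U_i$.
\begin{enumerate}
\item Let $R$ be the set of all experts and let $\beta=0$. If $\kappa(R)\le0$, sell nothing and stop.
\item While $\beta<\kappa(R)$, take the lowest bidder $j\in R$, breaking ties by index. If $b_j\ge\kappa(R)$, set $\beta=\kappa(R)$. Otherwise set $\beta=b_j$ and delete $j$ from $R$.
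\item Sell to each $i\in R$ the ticket $(q_i,1,\beta)$, where $q_i=\phi_i/\sum_{j\in R}\phi_j$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}, sufficiency]
If Step 1 stops, no pair satisfies \eqref{eq:cover}. Otherwise at least one round of Step 2 is run. A round requires $\kappa(R)>0$ and hence $|R|\ge2$, so $R$ never becomes empty. The price never falls, and it never exceeds a remaining bid.

\emph{Maximum risk.} Let $R'$ be the set at the start of the last round. The final price is at most $\kappa(R')$, and the final set $R$ omits at most one member of $R'$. Therefore $0<D+\beta\le\sum_{j\in R}\phi_j$. So $q_i$ is well defined, and expert $i$ pays $q_i(D+\beta)\le\phi_i$.

\emph{Truthfulness and participation.} Fix the other bids, and consider the reference run in which $i$ bids $+\infty$. In it she receives some ticket $(q^*,1,\beta^*)$. The run with a finite bid $b_i$ agrees with the reference run until she is deleted. This is clear in a round where she is not the lowest bidder. If she is the lowest bidder and is not deleted, then both runs set $\beta=\kappa(R)$.

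So she receives either that ticket or nothing. If she receives it, then $b_i\ge\beta^*$. If she is deleted from $R$, then $b_i$ is at most both $\kappa(R)$ and the lowest other bid in $R$. The reference run raises its price to the smaller of these two numbers, so $b_i\le\beta^*$. The ticket is worth $q^*(U_i-\beta^*)$, so the bid $b_i=U_i$ obtains the better of her two possibilities.

\emph{The guarantee.} The probabilities sum to $1$, so $\Pi=\beta$ by Lemma \ref{lem:ticket}. Let $(A,B)$ satisfy \eqref{eq:cover}. If a member of $A$ was deleted, then $\beta\ge\min_{i\in A}U_i$. Otherwise $A\subseteq R$ at the end, and $\beta\ge\kappa(R)\ge\kappa(A)\ge B$.
\end{proof}

\section{Necessary Risk}\label{sec:necessary}

We now consider an arbitrary admissible mechanism. For a non-null test $\mu$ and $0\le u\le V(\mu)$, let $[\mu,u]$ be the technology whose only non-null test is $\mu$, at cost $V(\mu)-u$. Its in-house utility is $u$. One such type can imitate another, so with the other reports fixed,
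\begin{equation}\label{eq:imitate}
w_i([\mu,u'])\ \ge\ w_i([\mu,u])+(u'-u)\,x_i([\mu,u]).
\end{equation}

The main step compares an expert with a twin whose test occasionally returns the most harmful signal. The twin's test is cheaper by exactly the value that it loses, so the two have the same in-house utility. A failure destroys about $D$, but the contract can charge only $\phi_i$ for it. The twin therefore gains by imitation, unless she also pays on draws where she does no research.

Let $y_i$ be the probability of a draw on which expert $i$ either runs a non-null test or has negative expected utility given the draw.

\begin{lemma}\label{lem:twin}
Let $0<D'<D$ and $0<B<W$. There are tests $\mu,\nu$ of value greater than $B$, and a number $t\in(0,1)$, with the following property. In every admissible mechanism, for every expert $i$, all reports of the others, and all $u\in[0,B]$,
$$w_i([\nu,u])\ \ge\ t\,\Big((D'+u)\,x_i([\mu,u])-\phi_i\,y_i([\mu,u])\Big).$$
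\end{lemma}

\begin{proof}
Choose regular beliefs $\rho^1,\dots,\rho^n$ with $\sum_\omega\rho_0(\omega)S_\omega(\rho^\omega)<-D'$. We describe each signal of a test by the vector of its joint probabilities with the $n$ outcomes. Extend $P$ to nonnegative vectors by $P(c\rho)=cP(\rho)$. The value of a test is then the sum of $P$ over its signals. The extension is differentiable at each positive multiple of $\rho^\omega$, with gradient $S(\rho^\omega)$.

The test $\mu$ has $2n$ signals, with vectors
$$\eta\rho^\omega\quad\text{and}\quad\lambda_\omega\delta_\omega\qquad(\omega=1,\dots,n),\qquad\text{where }\lambda=\rho_0-\eta\sum_\omega\rho^\omega .$$
As $\eta\to0$ we have $\lambda\to\rho_0$ and $V(\mu)\to W$. Fix $\eta>0$ such that $\lambda$ is positive and $V(\mu)>B$. The corresponding signals of $\nu$ have vectors
$$(1-t)\eta\rho^\omega+t\rho_0(\omega)\delta_\omega\quad\text{and}\quad(1-t)\lambda_\omega\delta_\omega .$$
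By differentiability,
$$V(\nu)=(1-t)V(\mu)+t\sum_\omega\rho_0(\omega)S_\omega(\rho^\omega)+o(t).$$
We can therefore fix $t\in(0,1)$ such that
\begin{equation}\label{eq:value}
B<V(\nu)\le(1-t)V(\mu)-tD'.
\end{equation}

Take any contract whose payments are at least $-\phi_i$. An expert who runs $\nu$ could answer each signal with the posterior of the corresponding signal of $\mu$. Honest forecasts pay at least as much, so
\begin{equation}\label{eq:pay}
\E_\nu F\ge(1-t)\,\E_\mu F-t\phi_i .
\end{equation}

Now let the type $[\nu,u]$ report $[\mu,u]$, and run $\nu$ exactly when she is told to run $\mu$. Given the draw, let $f$ be the expected utility of the true type $[\mu,u]$, and let $f'$ be that of the imitator. If the test is run, then $f=\E_\mu F-V(\mu)+u$, and \eqref{eq:value} and \eqref{eq:pay} give
$$f'=\E_\nu F-V(\nu)+u\ \ge\ (1-t)f+t(D'+u-\phi_i).$$
On every other draw $f'=f\ge-\phi_i$, so $f'\ge(1-t)f-t\phi_i\mathbf 1[f<0]$. The lemma follows by averaging over the draw, because $\E f\ge0$ by participation and $w_i([\nu,u])\ge\E f'$ by truthfulness.
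\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, necessity]
Suppose that an admissible mechanism guarantees $\min\{B,\min_{i\in A}U_i\}$. Fix $0<u<B$ and $0<D'<D$, and take $\mu,\nu,t$ from Lemma \ref{lem:twin} with $u$ in the role of $B$. Give the experts outside $A$ only the null test. Let $j$ be a member of $A$ with the largest limit.

First give every member of $A$ the technology $[\mu,u]$. Then $\Pi\ge u$, so \eqref{eq:account} forces $w_j=0$.

Next change the technology of $j$ to $[\mu,u-\varepsilon]$, where $0<\varepsilon<u$, and call this profile $\theta$. By \eqref{eq:imitate} we have $0\ge w_j(\theta)+\varepsilon x_j(\theta)$, so $x_j(\theta)=0$. Since $\Pi(\theta)\ge u-\varepsilon$, inequality \eqref{eq:account} gives
$$\sum_{i\in A\setminus\{j\}}x_i(\theta)\ \ge\ 1-\varepsilon/u .$$

Finally, starting from $\theta$, change the technology of one expert $i\in A\setminus\{j\}$ to $[\nu,u]$. No in-house utility changes. The principal still receives at least $u-\varepsilon$, so $w_i\le\varepsilon$ by \eqref{eq:account}. Lemma \ref{lem:twin} with $y_i\le1$ gives $\phi_i\ge(D'+u)x_i(\theta)-\varepsilon/t$. Summing over $i$,
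$$\sum_{i\in A\setminus\{j\}}\phi_i\ \ge\ (D'+u)(1-\varepsilon/u)-k\varepsilon/t .$$
Let $\varepsilon\to0$, and then let $u\to B$ and $D'\to D$. This proves \eqref{eq:cover}.

For the last statement of the theorem, note that guaranteeing $U_{(m+1)}$ is the same as giving the guarantee for $(A,W)$ for every set $A$ of $m+1$ experts.
\end{proof}

\section{Risk Below the Threshold}\label{sec:below}

In this section all limits equal $\phi>0$. When $D<\infty$, we define the \emph{ticket auction} as follows. Let $\beta$ be the $(m+1)$-st highest bid. Each of the $m$ highest bidders, with ties broken by index, receives the ticket $(q,1,\beta)$ with
$$q=\min\Big\{\frac1m,\frac{\phi}{D+\beta}\Big\}.$$
The ticket available to an expert is determined by the $m$-th highest of the other bids. A truthful bid obtains it if its worth is positive and avoids it if its worth is negative. Its price is at most $\phi$. So the auction is admissible, and
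\begin{equation}\label{eq:raffle}
\Pi=U_{(m+1)}\min\Big\{1,\frac{m\phi}{D+U_{(m+1)}}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fraction}]
The lower bound follows from \eqref{eq:raffle}, and is trivial if $D=\infty$. Applying \eqref{eq:account} to identical experts gives $\gamma_k\le1$.

Suppose that a mechanism guarantees $\gamma U_{(m+1)}$ with $\gamma>0$. Fix $0<D'<D$, and take $\mu,\nu,t$ from Lemma \ref{lem:twin} with $B=W/2$. Let $0<a<H\le W/2$. Give experts $1,\dots,m+1$ technologies $[\mu,u_i]$ with $u_i\in[a,H]$, and give the others only the null test. If one expert $i\le m+1$ is changed to $[\nu,u_i]$, then $w_i\le H$, by \eqref{eq:account} and $\Pi\ge0$. Lemma \ref{lem:twin} therefore shows that at all of the original profiles,
$$x_i\le\bar x:=\frac{\phi+H/t}{D'} .$$

Draw the $u_i$ independently, with $\Pr[u_i\ge z]=a/z$ for $z\in[a,H]$. Condition on the others, and regard $x_i$ and $w_i$ as functions of $u_i$. By \eqref{eq:imitate}, $w_i$ is convex with subgradient $x_i$, so $w_i(u)\ge\int_a^ux_i(z)\,dz$. Hence
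$$\E w_i\ge\int_a^H\frac az\,x_i(z)\,dz,\qquad\text{while}\qquad
\E[u_ix_i]=\int_a^H\frac az\,x_i(z)\,dz+a\,x_i(H).$$
By \eqref{eq:account}, $\E\Pi\le(m+1)a\bar x$. On the other hand,
$$\E U_{(m+1)}=a+\int_a^H(a/z)^{m+1}dz=\frac am\big(m+1-(a/H)^m\big).$$
Dividing by $a$ and letting $a\to0$ gives $\gamma\le m\bar x$. Now let $H\to0$, and then $D'\to D$.
\end{proof}

The upper bound needs only profiles at which all $U_i\le H$, for arbitrarily small $H$. On such profiles \eqref{eq:raffle} gives the fraction $\min\{1,m\phi/(D+H)\}$. So the ticket auction is asymptotically optimal, including the constant, as in-house utilities become small.

When in-house utilities are much larger than $D$, the principal can do better by also keeping a share of the value of the forecast. This leads to Theorem \ref{thm:many}, which we prove in Appendix \ref{app:many}.

\section{Discussion}\label{sec:discussion}

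Our mechanisms randomize, and they take money from experts who are not hired. The next result shows that both features are needed.

\begin{theorem}
Let all limits equal $\phi<D$, and suppose that an admissible mechanism guarantees $\gamma U_{(m+1)}$, where $\gamma\ge0$ and $1\le m<k$.
\begin{enumerate}
\item If only the hired expert ever pays, then $\gamma\le\phi/D$, however large $m$ is.
\item If truthful experts have nonnegative expected utility given every draw, then $\gamma=0$. This covers all deterministic mechanisms.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\phi<D'<D$, and take $\mu,\nu,t$ from Lemma \ref{lem:twin} with $B=W/2$. Give every expert the technology $[\mu,u]$ with $0<u\le W/2$. By \eqref{eq:account} we have $\sum_ix_i\ge\gamma$, and an expert who is changed to $[\nu,u]$ has utility at most $u$. Summing the inequality of the lemma gives
$$D'\sum_ix_i\le\phi\sum_iy_i+ku/t .$$
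In the first case $\sum_iy_i\le1$, so $D'\gamma\le\phi+ku/t$. In the second case $y_i=x_i$, so $(D'-\phi)\gamma\le ku/t$. Let $u\to0$, and then $D'\to D$.
\end{proof}

Braverman and Oshri relate their problem to the auction of a single item. Under a maximum risk, the matching problem is the auction of a divisible good to bidders with budgets. The good is the probability of being hired under $T$, and expert $i$ values it at $D+U_i$ per unit. This lets us handle private limits with a known auction.

The \emph{adaptive clinching auction} \cite{DLN} sells one divisible unit as a price $r$ rises from zero. A bidder is active while her value exceeds $r$, and she demands her unspent budget divided by $r$. Every sale is made at the current price, to a bidder whose value is at least that price. A bidder receives nothing while the demand of the other active bidders exceeds the unsold supply. The auction sells the whole unit and respects all budgets. If budgets cannot be overstated, then reporting both the value and the budget truthfully is a dominant strategy \cite[Theorems 2.3 and 3.2]{BCMX}.

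\begin{theorem}
Suppose that the limits are positive and private, and cannot be overstated (for example, because they must be deposited). There is an admissible mechanism, in which reporting one's limit truthfully is also dominant, that gives the guarantee of Theorem \ref{thm:main} for every pair $(A,B)$ satisfying \eqref{eq:cover}.
\end{theorem}

\begin{proof}
We may assume $D<\infty$. Run the clinching auction with values $D+U_i$ and budgets $\phi_i$, and add a dummy bidder with value $D$ and budget $2D$. Hire each expert under $T$ with probability equal to the quantity that she buys. Admissibility follows from Lemma \ref{lem:T} and the properties above.

The principal gains $r-D$ per unit sold to an expert at price $r$. While $r<D$, the dummy alone demands more than the unsold supply, so no expert buys. Hence $\Pi\ge0$. Now let $(A,B)$ satisfy \eqref{eq:cover}, and suppose that $u=\min\{B,\min_{i\in A}U_i\}$ is positive. While $r<D+u$, all members of $A$ are active, and their budgets sum to more than $r$ even with any one of them removed. So the first sale takes place at a price of at least $D+u$. The whole unit goes to experts at such prices, and $\Pi\ge u$.
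\end{proof}

\section{Future Work}

The factor $L$ in Theorem \ref{thm:many} cannot be removed from a guarantee that depends on $P$ only through $W$ and $D$. We do not know exactly which preference curves require it. We also have not found the exact value of $\gamma_k$ below the threshold, even for binary events.

We have assumed that experts are risk-neutral up to their limits. A lottery is costly for an expert with a strictly concave utility for money, and it would be useful to know how much of its benefit survives. Finally, Braverman and Oshri also give the principal a maximum risk. The trade-off between his limit and those of the experts remains open.

\begin{thebibliography}{99}

\bibitem{BBLR} M. Babaioff, L. Blumrosen, N. Lambert and O. Reingold. Only valuable experts can be valued. \emph{ACM EC}, 2011.

\bibitem{BCMX} S. Bhattacharya, V. Conitzer, K. Munagala and L. Xia. Incentive compatible budget elicitation in multi-unit auctions. \emph{SODA}, 2010. Theorem numbers refer to arXiv:0904.3501.

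\bibitem{BO} M. Braverman and G. Oshri. Contracting experts with unknown cost structures. arXiv:1404.7239, 2014.

\bibitem{Carroll} G. Carroll. Robust incentives for information acquisition. \emph{Journal of Economic Theory}, 2019.

\bibitem{CG} Y.-K. Che and I. Gale. Expected revenue of all-pay auctions and first-price sealed-bid auctions with budget constraints. \emph{Economics Letters}, 1996.

\bibitem{DLN} S. Dobzinski, R. Lavi and N. Nisan. Multi-unit auctions with budget limits. \emph{Games and Economic Behavior}, 2012.

\bibitem{DRT} P. D\"utting, T. Roughgarden and I. Talgam-Cohen. Simple versus optimal contracts. \emph{ACM EC}, 2019.

\bibitem{GR} T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 2007.

\bibitem{GHKS} A. Goldberg, J. Hartline, A. Karlin and M. Saks. A lower bound on the competitive ratio of truthful auctions. \emph{STACS}, 2004.

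\bibitem{LR} J.-J. Laffont and J. Robert. Optimal auction with financially constrained buyers. \emph{Economics Letters}, 1996.

\bibitem{LS} T. Lewis and D. Sappington. Motivating wealth-constrained actors. \emph{American Economic Review}, 2000.

\bibitem{MS} P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. \emph{Journal of Political Economy}, 2020.

\bibitem{OC} C. Oesterheld and V. Conitzer. Minimum-regret contracts for principal-expert problems. \emph{WINE}, 2020.

\bibitem{PW} M. Papireddygari and B. Waggoner. Contracts with information acquisition, via scoring rules. \emph{ACM EC}, 2022. arXiv:2204.01773.

\bibitem{WZ} M. Whitmeyer and K. Zhang. Buying opinions. arXiv:2202.05249, 2022.

\end{thebibliography}

\appendix

\section{Derivation for Events With Many Outcomes}\label{app:many}

We prove Theorem \ref{thm:many}. Write $\Phi=m\phi$. The bound on $L$ follows from Lemma \ref{lem:T}, and $\gamma_\infty\le\min\{1,\Phi/D\}$ follows from Theorem \ref{thm:fraction}.

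\subsection{The Mechanism}

Let
$$g=\min\big\{1,\ \Phi/(DL),\ \sqrt{\Phi/W}\big\},$$
so that $D\le DL\le\Phi/g$ and $gW\le\Phi/g$. Let $J\ge0$ be the least integer with $4^{-J}W\le D+gW$. If $J\ge1$, then $4^{J-1}<r:=W/(D+gW)$, and so $2^J<2\sqrt r\le1+r$. Since $r\le\min\{W/D,1/g\}$, in all cases
$$J\le L\qquad\text{and}\qquad J\le\log_2(1+1/g)\le1/g .$$
Set
$$q=\frac g{4m},\qquad\alpha_j=1-4^{-j},\qquad\beta_j=2^{-j}gW,\qquad N_j=\lceil2^{-j}m/g\rceil .$$
The mechanism sells tickets for a single draw in two ways.
\begin{enumerate}
\item Run the ticket auction of Section \ref{sec:below} with every probability halved.
\item For each $j=1,\dots,J$, open a market with $N_j$ tickets $(q,\alpha_j,\beta_j)$. Expert $i$ applies if her report has $U_i(\alpha_j)\ge\beta_j$. Applicants receive one ticket each, in order of index, until the stock runs out.
\end{enumerate}

\emph{Admissibility.} The auction uses probability at most $1/2$ and charges an expert at most $\phi/2$. The markets use probability $\sum_jN_jq\le1/4+Jq\le1/2$. They charge an expert at most $q(JD+gW)\le2q\Phi/g=\phi/2$. Whether a market has stock at an expert's turn does not depend on her report. The true report is therefore optimal, and gives nonnegative utility, in each market and in the auction. These utilities add by Lemma \ref{lem:ticket}.

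\emph{The principal's utility.} Let $u=U_{(m+1)}$, and let $I$ be a set of $m$ experts with $U_i\ge u$. Let $v_{ij}$ be the value of the test recommended to $i$ under the contract $\alpha_jT$. If market $j$ sells out, it earns at least $N_jq\beta_j\ge qm4^{-j}W$. Otherwise every applicant $i$ is served, and her ticket earns at least $q4^{-j}v_{ij}$. Since $v_{ij}\le W$, in both cases market $j$ earns at least
\begin{equation}\label{eq:market}
q\sum_{i\in I\text{ applying to }j}4^{-j}v_{ij}.
\end{equation}

Fix $i\in I$. Let $j_0$ be the last market to which she does not apply, or $0$ if there is none. Then $U_i(\alpha_{j_0})\le gW/2$, where for $j_0=0$ we use $U_i(0)=0$. The definition of $U_i(\cdot)$ gives
$$U_i(\alpha_j)-U_i(\alpha_{j-1})\le3\cdot4^{-j}v_{ij},\qquad U_i-U_i(\alpha_J)\le4^{-J}W\le D+gW .$$
Adding these inequalities,
$$3\sum_{j_0<j\le J}4^{-j}v_{ij}\ \ge\ u-D-\tfrac32gW\ \ge\ u-\frac{5\Phi}{2g}.$$
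Write $h=gu$. By \eqref{eq:market}, the markets together earn at least $\frac1{12}\max\{0,h-\frac52\Phi\}$. By \eqref{eq:raffle}, together with $D\le\Phi/g$ and $g\le1$, the auction earns at least
$$\frac{h\Phi}{2(\Phi+h)} .$$
If $h\le5\Phi$, the auction alone earns at least $h/12$. If $h>5\Phi$, it earns at least $5\Phi/12$, and the total is again at least $h/12$. Hence $\gamma_k\ge g/12$ for every $k>m$.

\subsection{The Square Root Bound}

When there are many weak experts, the principal cannot pay all of them to refrain from imitating a strong one. Given two technologies, called strong and weak, let $\theta^A$ be the profile in which the members of $A$ are strong and the others are weak.

\begin{lemma}\label{lem:crowd}
If an admissible mechanism always has $\Pi\ge0$, then some set $A$ of $m+1$ experts satisfies
$$\sum_{i\in A}w_i(\theta^{A\setminus\{i\}})\ \le\ \xi_k:=\frac{(m+1)W}{k-m}.$$
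\end{lemma}

\begin{proof}
Summed over all such $A$, the left side is $\sum_{|Q|=m}\sum_{i\notin Q}w_i(\theta^Q)$. By \eqref{eq:account} this is at most $\binom kmW$. Divide by $\binom k{m+1}$.
\end{proof}

Note that $w_i(\theta^{A\setminus\{i\}})$ is at least what a weak expert $i$ can earn by claiming to be strong, in which case she faces the draw of $\theta^A$.

For $v\in[0,W]$, let $\pi_v$ be the test that reveals the outcome with probability $v/W$ and otherwise reveals nothing. Its value is $v$. Under any contract it earns $F(\rho_0)+\alpha v$, where
$$\alpha=\frac1W\Big(\sum_\omega\rho_0(\omega)F(\delta_\omega)-F(\rho_0)\Big).$$
Given the draw, define the \emph{base pay} $z_i$ to be $F(\rho_0)$ if $i$ is hired, and her payment otherwise. We always have $z_i\ge-\phi$.

We show that $\gamma_\infty\le6\varepsilon$, where $\varepsilon=\sqrt{\Phi/W}$. We may assume $\varepsilon\le1$. Besides the null test, let a strong expert have $\pi_W$ at cost $W/2$, and let a weak expert have $\pi_{\varepsilon W}$ at no cost. Take a mechanism that guarantees $\gamma U_{(m+1)}$ with $\gamma\ge0$, and take $A$ from Lemma \ref{lem:crowd}.

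By truthfulness, $\alpha\ge1/2$ on almost every draw where a strong expert runs her test. A weak imitator who runs her own test on those draws earns at least $x_i(\theta^A)\,\varepsilon W/2-\phi$. Therefore
$$\frac{\varepsilon W}2\sum_{i\in A}x_i(\theta^A)\le(m+1)\phi+\xi_k\le2\Phi+\xi_k .$$
By \eqref{eq:account},
$$\frac{\gamma W}2\ \le\ \Pi(\theta^A)\ \le\ \varepsilon W+\frac W2\sum_{i\in A}x_i(\theta^A)\ \le\ 3\varepsilon W+\frac{\xi_k}\varepsilon .$$
Letting $k\to\infty$ gives $\gamma_\infty\le6\varepsilon$.

\subsection{The Logarithm in the Guessing Problem}

Let $d=W/(n-1)$. For a hired expert, properness and the limit $\phi$ give
$$z_i+\phi\ \ge\ \ip{s(\delta_\omega)}{\rho_0}+\phi\ \ge\ \rho_0(\omega)\big(F(\delta_\omega)+\phi\big).$$
Summing over $\omega$ gives $n(z_i+\phi)\ge z_i+\alpha W+\phi$, that is,
\begin{equation}\label{eq:base}
z_i+\phi\ge\alpha d .
\end{equation}

Let a weak expert have only the null test. Let a strong expert also have the tests $\pi_{v_j}$ at costs $c_j$, where
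$$v_j=2^jd,\qquad c_j=v_j-(j+1)d/2,\qquad 0\le j\le\lfloor\log_2(n-1)\rfloor .$$
Her in-house utility is at least $(d/2)\log_2n$. Write $v_{-1}=c_{-1}=0$ for the null test. Take a mechanism that guarantees $\gamma U_{(m+1)}$ with $\gamma\ge0$, take $A$ from Lemma \ref{lem:crowd}, and consider the profile $\theta^A$.

Suppose that a strong expert $i$ runs test $j\ge0$. She prefers it to the null test and $c_j\ge v_j/2$, so $\alpha\ge1/2$. She also prefers it to test $j-1$, so $(1-\alpha)(v_j-v_{j-1})\le d/2$. Using $v_j\le2(v_j-v_{j-1})$ and then \eqref{eq:base}, we get
$$(1-\alpha)v_j\ \le\ d\ \le\ 2(z_i+\phi).$$
On such a draw the principal's gain from her is $(1-\alpha)v_j-z_i\le z_i+2\phi$. On any other draw it is $-z_i$, which is also at most $z_i+2\phi$.

A weak imitator earns $\E z_i$, so $\sum_{i\in A}\E z_i\le\xi_k$. By participation, the principal gains nothing in expectation from the weak experts. Therefore
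$$\frac{\gamma d}2\log_2n\ \le\ \Pi(\theta^A)\ \le\ \xi_k+2(m+1)\phi\ \le\ \xi_k+4\Phi .$$
Letting $k\to\infty$ gives $\gamma_\infty\le8\Phi/(d\log_2n)$.

In the guessing problem $d=D=1/n$ and $L=\log_2(n+1)\le2\log_2n$, so $\gamma_\infty\le16\Phi/(DL)$. Together with the other bounds, this gives $g/12\le\gamma_\infty\le16g$ and completes the proof of Theorem \ref{thm:many}. \qed

\end{document}
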